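# On the optimal computational efficiency index of iterative methods for large nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear systems; Newton's method; Convergence order; Computational efficiency index; Block Krylov methods

## Abstract

The computational efficiency index of an iterative method for $n$ nonlinear equations is $p^{1/(d+op)}$, where $p$ is the order, $d$ the number of scalar evaluations and $op$ the number of products and quotients; additions are not charged. Its supremum is proved to be $n^{(1/2+o(1))/n^2}$ as $n\to\infty$. The supremum is taken over all methods for simple zeros that use exact rational operations, comparisons and evaluations of the whole function or of the whole Jacobian matrix. It is approached by a derivative-free iteration which, after a preliminary computation made only once, has order $n^{1/2-o(1)}$ with $d=(1+o(1))n^2$ and $op=o(n^2)$. The matching bound follows from an inequality between order, evaluations and operations. The optimal exponent is also obtained when a scalar evaluation costs $\mu\ge1$ products.

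## 1. Introduction

Most modifications of Newton's method for a system of $n$ equations gain order of convergence at the price of more evaluations and more linear algebra. Two indices are commonly used to decide whether this price is worth paying. Suppose that a method has order $p$ and needs $d$ scalar evaluations and $op$ products and quotients per iteration. Its *efficiency index* is $p^{1/d}$ (see [1]), and its *computational efficiency index* is $CE=p^{1/(d+op)}$.

Cordero and Torregrosa used the second index in [2] to assess variants of Newton's method based on interpolatory quadrature. They found that these variants do not improve on Newton's method when $n\ge2$. Many other methods have been designed to raise $CE$ or a weighted version of it; see, for example, [3–5]. A method of fixed order that performs a Gaussian elimination has $\ln CE=O(n^{-3})$. Freezing the Jacobian matrix, as Shamanskii did in [6], gives $(3+o(1))n^{-3}\ln n$. Jacobian-free Newton–Krylov methods [7] replace products by the Jacobian matrix with differences of function values. With short recurrences and no breakdown, they lead to values of $\ln CE$ of order $n^{-2}$. Brent optimized the first index for several families in [8].

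In the opposite direction, Colbrook [9] has proved the Kung–Traub conjecture. Castro Marín [10] has proved its version for systems: $p\le2^{N_F+N_J-1}$ for $N_F$ values of the function and $N_J$ Jacobian matrices. This gives $\ln CE\le(\ln2)/n$. For one equation, bounds that take arithmetic into account were studied by Kung and Traub in [11]. As far as we know, the best value of $CE$ for systems has not been determined.

In this paper, that value is obtained for large $n$, together with the constant in the exponent. We first specify the competing methods.

Let us consider a *simple zero* $\alpha$ of $F:\mathbb R^n\to\mathbb R^n$, that is, a zero at which the Jacobian matrix $J_F(\alpha)$ is nonsingular. A *method* is a finite program that computes a point $G(x)$ from a point $x$. It may use real constants, the four arithmetic operations, branching on signs, and evaluations of $F$ or $J_F$ at any points already computed. Arithmetic is exact. As in [2], a value of $F$ counts as $n$ scalar evaluations and a value of $J_F$ as $n^2$. The numbers $d$ and $op$ are the largest counts along a path of the program. The method has *order* (at least) $p$ if

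$$\|G(x)-\alpha\|=O(\|x-\alpha\|^p),\qquad x\to\alpha,$$

for every smooth $F$ and every simple zero $\alpha$.

For $\mu\ge1$, let $CE^*_\mu(n)$ be the supremum of $p^{1/(\mu d+op)}$ over all methods with $d>0$. We prove that, uniformly in $\mu$,

$$\ln CE^*_\mu(n)=(1+o(1))\,\frac{\ln\big(n\min\{\mu,n\}\big)}{2\mu n^2},\qquad n\to\infty. \tag{1}$$

For the index of [2], which corresponds to $\mu=1$, this means $CE_1^*(n)=n^{(1/2+o(1))/n^2}$. The answer does not depend on the complexity of matrix multiplication.

The construction combines Shamanskii's frozen steps and Jacobian-free products with the block Krylov factorization of an inverse given by Eberly, Giesbrecht, Giorgi, Storjohann and Villard in [12]. A related saving for successive right-hand sides appears in [13]. The bound on the order uses perturbations that preserve the available information, as in Woźniakowski's work [14], and the counting of parameters familiar in algebraic complexity [15]. Its central step, Lemma 4, is modelled on Yao's bound [16] for inverting a permutation with precomputed advice.

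We will need the following result on structured matrices. Let $Z$ be the $N\times N$ down-shift matrix. A *generator of length* $\rho$ of a matrix $M$ is a pair $X,Y\in\mathbb R^{N\times\rho}$ with $M-ZMZ^T=XY^T$.

**Theorem 1** (See [17,18] and [19, Chapters 4 and 5]). *Let $M\in\mathbb R^{N\times N}$ be given by a generator of length $\rho$.*

- *The product of $M$ or $M^T$ by a vector takes $O(\rho N\ln N)$ operations. A generator of length $O(\rho)$ of $M^TM$ takes $O(\rho^2N\ln N)$ operations.*
- *If the leading principal minors of $M$ are nonzero, then, after $O(\rho^2N\ln^2N)$ preliminary operations, each product of $M^{-1}$ by a vector takes $O(\rho N\ln N)$ operations.*

In Section 2 we describe the iteration and establish its order. In Section 3 we bound the order of an arbitrary method. In Section 4 we deduce (1) and compare the different indices.

## 2. Description and convergence analysis of the method

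Quadrature variants of Newton's method approximate the integral in

$$F(x+u)-F(x)=\left(\int_0^1J_F(x+\theta u)\,d\theta\right)u. \tag{2}$$

We use this identity in the other direction. Its left-hand side costs only $n$ scalar evaluations, and it is the product of $u$ by a matrix close to $J=J_F(\alpha)$.

Let $k,s,t$ be positive integers such that $s$ divides $t$ and $t\le n$. Let $N$ be the least multiple of $t$ with $N\ge n$, and put $a=N/s$, $b=N/t$. We append the equations $x_{n+1}=\dots=x_N=0$ and keep the notation $F,\alpha,J$ for the enlarged system. A value of $F$ still costs $n$ scalar evaluations. Resetting the added coordinates of an iterate to zero does not increase its error.

A *frame* is a triple of matrices

$$P=D\Pi,\qquad U=(\sigma_1I_t,\dots,\sigma_bI_t),\qquad V=(\tau_1I_s,\dots,\tau_aI_s)^T,$$

where $\Pi$ is a permutation matrix, $D$ is diagonal, and the $\sigma_i$, the $\tau_i$ and the diagonal entries of $D$ are positive integers. With $B=PJ$, we define the $N\times N$ matrices

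$$\mathcal K=(V,BV,\dots,B^{a-1}V),\qquad \mathcal L=\begin{pmatrix}U\\UB\\ \vdots\\UB^{b-1}\end{pmatrix},\qquad H=\mathcal LB\mathcal K=\big(UB^{i+j+1}V\big)_{\substack{0\le i<b\\0\le j<a}}.$$

The frame is *regular* for $J$ if the block Hankel matrix $H$ is nonsingular. In that case,

$$J^{-1}=\mathcal KH^{-1}\mathcal LP. \tag{3}$$

The next lemma adapts [12, Theorem 2.1] and its proof to two different block sizes.

**Lemma 1.** *Let $J$ be nonsingular. From any matrix sufficiently close to $J$ one can compute, with $N^{O(1)}$ operations, a frame that is regular for $J$ and has entries of size $O(N^4)$.*

**Proof.** We make a sequence of choices. Each one selects, among polynomially many candidates, one that maximizes the absolute value of a determinant depending continuously on $J$. We will show that each maximum is nonzero whenever the previous determinants are nonzero. There are finitely many sequences of choices. Hence, if they are made with a matrix close enough to $J$, the selected determinants are also nonzero for $J$.

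First, partial pivoting gives $\Pi$ such that the leading principal minors of $C=\Pi J$ are nonzero.

Let $I=\{1,\dots,2N^2+1\}$. Denote by $C_i$ the leading submatrix of $C$ of size $is$, and put

$$D_i=\operatorname{diag}(\delta_1I_s,\dots,\delta_iI_s),\qquad V_i=(\tau_1I_s,\dots,\tau_iI_s)^T.$$

For $i=1,\dots,a$, we choose $(\delta_i,\tau_i)\in I^2$ such that

$$\kappa_i=\det\big(V_i,\;D_iC_iV_i,\dots,(D_iC_i)^{i-1}V_i\big)\ne0.$$

As $\kappa_i$ has degree at most $N^2$ in $(\delta_i,\tau_i)$, it suffices to show that it is not the zero polynomial. We have $\kappa_1=\tau_1^s$. If $i>1$ and $\delta_i=0$, the last $s$ rows of the matrix are $(\tau_iI_s,0,\dots,0)$. Then $\kappa_i=\pm\tau_i^s\kappa'$, where $\kappa'$ is the complementary minor. At $\tau_i=0$ this minor equals $\det(D_{i-1}C_{i-1})\kappa_{i-1}\ne0$. So we obtain $V$ and a diagonal matrix $D'$ such that $\det\mathcal K\ne0$ for $D=D'$.

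We repeat the construction with $C^T$ and block size $t$, substituting $\delta_i\sigma_i$ for $\tau_i$. The polynomials remain nonzero and have degree at most $2N^2$. This gives $U$ and a diagonal matrix $D''$ such that

$$\big(D''U^T,\;(D''C^T)D''U^T,\dots,(D''C^T)^{b-1}D''U^T\big)$$

is nonsingular. For $D=D''$, this matrix is $D''\mathcal L^T$.

Finally, take $D=D'+uD''$. The polynomial $\det\mathcal K$ in $u$ is nonzero at $u=0$. The polynomial $\det\mathcal L$ in $u$ is also nonzero, because $\det\mathcal L$ is homogeneous in $D$ and does not vanish at $D''$. Their product has degree at most $2N^2$, so it is nonzero for some $u\in I$. Since $B$ is nonsingular, so is $H$. $\square$

Let a frame be fixed, and let $x$ be the current iterate. We put $\eta=\|F(x)\|_1$ and return $x$ if $\eta=0$. Otherwise, we define

$$\Delta(u)=P\big(F(x+u)-F(x)\big),$$

and apply $\Delta$ to matrices column by column. The iteration starts by computing

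$$W_0=\eta V,\qquad W_i=\Delta(W_{i-1})\quad(1\le i<a+b),\qquad \widetilde H=\big(UW_{i+j+1}\big)_{\substack{0\le i<b\\0\le j<a}}. \tag{4}$$

Then, from $y_0=x$, it makes the following step for $j=0,\dots,k-1$:

$$
\begin{aligned}
&r_0=PF(y_j),\qquad r_i=\Delta(r_{i-1})\quad(1\le i<b),\\
&\begin{pmatrix}c_0\\ \vdots\\c_{a-1}\end{pmatrix}=\eta\,\widetilde H^{-1}\begin{pmatrix}Ur_0\\ \vdots\\Ur_{b-1}\end{pmatrix},\qquad c_i\in\mathbb R^s,\\
&z_{a-1}=Vc_{a-1},\qquad z_i=\Delta(z_{i+1})+Vc_i\quad(i=a-2,\dots,0),\\
&y_{j+1}=y_j-z_0.
\end{aligned}\tag{5}
$$

The new iterate is $y_k$.

**Lemma 2.** *If $\widetilde H$ is nonsingular, the $k$ linear systems in (5) can be solved, one after another, with $O(t^2N\ln^2N+ktN\ln N)$ operations.*

**Proof.** The matrix $\widetilde H$ is exactly block Hankel, although its blocks are approximations. Group its rows and columns according to their position within a block, and reverse the order in each group of columns. The result is a $t\times s$ array $M$ of Toeplitz matrices. Thus $M-ZMZ^T$ vanishes outside $t$ rows and $s$ columns, and these give a generator of length $s+t\le2t$.

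The matrix $M^TM$ is positive definite, so its leading principal minors are nonzero. We conclude by applying Theorem 1 to $M^{-1}=(M^TM)^{-1}M^T$. $\square$

With these two lemmas we can establish the order and the cost of the iteration.

**Theorem 2.** *Let $F$ be of class $C^2$ near a simple zero $\alpha$, and fix a frame that is regular for $J_F(\alpha)$. Then the iteration (4)–(5) is well defined near $\alpha$ and has order at least $k+1$, with*

$$d=n(s+k)(a+b-1),\qquad op=O(t^2N\ln^2N+ktN\ln N). \tag{6}$$

**Proof.** Put $e=\|x-\alpha\|$. The constants in the error estimates may depend on $F$, $N$, $k$ and the frame. By (2),

$$\Delta(u)=Bu+O(e\|u\|)\qquad\text{whenever } u=O(e). \tag{7}$$

If $x$ is near $\alpha$ and $x\neq\alpha$, then $0<\eta=O(e)$. Induction gives $W_i=\eta(B^iV+O(e))$. Hence $\widetilde H=\eta(H+O(e))$ is nonsingular, and $\eta\widetilde H^{-1}=H^{-1}+O(e)$.

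Suppose that $y_j-\alpha=O(e)$, and put $\phi=\|F(y_j)\|$. Applying (7) along the lines of (5), we obtain

$$r_i=B^iPF(y_j)+O(e\phi),\qquad c=H^{-1}\mathcal LPF(y_j)+O(e\phi),\qquad z_0=\mathcal Kc+O(e\phi),$$

where $c$ is the vector formed by the $c_i$. By (3),

$$z_0=J^{-1}F(y_j)+O(e\phi)=y_j-\alpha+O(e\|y_j-\alpha\|).$$

So $\|y_{j+1}-\alpha\|=O(e\|y_j-\alpha\|)$, and $\|y_k-\alpha\|=O(e^{k+1})$.

Each step (5) uses $1+(b-1)+(a-1)$ values of $F$. The value $F(x)$ is counted in the first step, and (4) uses $s(a+b-1)$ more. This gives $d$.

The number $\eta$ requires only additions and sign tests. Products by $P$, $U$ and $V$ involve only integer multiples, which are formed by additions. The remaining operations are the $kN$ products by $\eta$ in (5) and those of Lemma 2. $\square$

With the frame of Lemma 1, each integer multiple takes $O(\ln N)$ additions by repeated doubling. This frame is computed only once, from $J_F(x^{(0)})$, where $x^{(0)}$ is the initial estimation.

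## 3. Bound on the order of an arbitrary method

We now fix $n\ge2$ and any method of order $p$ with costs $d$ and $op$. The notation of this section is independent of that of Section 2. We will only use that the order is attained on polynomial systems, and products by constants need not be counted in $op$.

Consider the system and the initial point

$$F(y)=\sum_{1\le|\beta|\le d+1}c_\beta\,(y-\alpha)^\beta,\qquad x=\alpha+h\xi.$$

The coordinates of the vectors $\alpha$, $\xi$ and $c_\beta$ are independent indeterminates, which we call *parameters*. The $c_\beta$ with $|\beta|=1$ are the columns of $A=J_F(\alpha)$.

Let $K$ be the field of real rational functions of the parameters and $h$. For $z\in K$, let $v(z)$ be its order at $h=0$. For a vector or matrix, $v$ is the least order of an entry. We put $\mathcal O=\{z\in K:v(z)\ge0\}$. Vectors, matrices, linear forms and polynomials with coefficients in $\mathcal O$ are called *bounded*. Both $A$ and $A^{-1}$ are bounded.

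**Lemma 3.** *There is a program over $K$, without branching, that starts from $x$ and returns $x^+$ with $v(x^+-\alpha)\ge p$. It uses constants and linear combinations with coefficients in $\mathbb R(h)$, at most $op$ other products and quotients, and $M\le d(n+1)/n^2$ evaluations of $F$.*

**Proof.** Run the method over $K$, keeping a nonempty open set $\Omega$ of real values of the parameters on which $\det A\ne0$ and $\xi\ne0$. Each nonzero result has the form $h^jP/Q$, where $P$ and $Q$ are polynomials not divisible by $h$. When it is obtained, shrink $\Omega$ so that $P|_{h=0}$ and $Q|_{h=0}$ have constant nonzero signs. These signs decide the branchings.

For each point of $\Omega$ and all sufficiently small $h>0$, the real computation follows this path, and its results are the values of these rational functions. So no divisor is the zero function, and the definition of order gives $v(x^+-\alpha)\ge p$.

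Now replace each matrix $J_F(y)$ by the matrix with columns $h^{-L}\big(F(y+h^Le_j)-F(y)\big)$, which takes $n+1$ evaluations of $F$. These columns are polynomials in $y$ and $h^L$, and field operations are continuous in the topology defined by $v$. Hence every result tends to its former value as $L\to\infty$. For large $L$, the divisors remain nonzero and $v(x^+-\alpha)\ge p$ still holds. $\square$

We denote by $y_1,\dots,y_M$ the successive evaluation points of this program.

Some elementary linear algebra over $K$ will be needed. Take a basis matrix of a subspace $X\subseteq K^n$, and multiply it by the inverse of a maximal square submatrix whose determinant has least order. By Cramer's rule, we obtain a bounded basis $(b_i)_{i\in I}$ whose coordinates with indices in $I$ form the identity matrix. We call it a *reduced basis*. The map $\pi_X(z)=z-\sum_{i\in I}z_ib_i$ is a bounded projection with kernel $X$.

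We say that $z$ is *close to* $X$ if $z\in X+h\mathcal O^n$. The following properties hold.

(a) For $z\in K^n$ and an integer $q$, either $z\in X+h^{q+1}\mathcal O^n$, or some bounded linear form $\psi$ vanishes on $X$ and satisfies $v(\psi z)\le q$. Indeed, if $v(\pi_Xz)\le q$, a coordinate of $\pi_X$ is such a form.

(b) A vector in the range of $\pi_X$ that is close to $X$ belongs to $h\mathcal O^n$. This follows by applying $\pi_X$.

(c) If $\dim X'<\dim X$, some vector of a reduced basis of $X$ is not close to $X'$. Otherwise, $X'$ would contain $\dim X$ vectors with a maximal minor in $1+h\mathcal O$.

Next we introduce the perturbations. Assigning a value $\partial\zeta\in K$ to each parameter $\zeta$ defines a derivation $\partial=\sum_\zeta(\partial\zeta)\,\partial/\partial\zeta$ of $K$, which vanishes on $\mathbb R(h)$. Writing $z=h^jP/Q$ as above, we see that

$$v(\partial z)\ge v(z)\quad\text{for all }z\in K,\qquad\text{if every }\partial\zeta\text{ is bounded.} \tag{8}$$

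We use two families of derivations.

For $E\in K^{n\times n}$, the derivation $\partial_E$ sends $A$ to $E$ and the other parameters to zero. It is $K$-linear in $E$ and satisfies (8) when $E$ is bounded. Moreover,

$$\partial_E\big(J_F(y)\big)=E\qquad\text{if }y\in K^n\text{ and }\partial_Ey=0. \tag{9}$$

A scalar polynomial $\gamma(y)$ is *admissible* if it is bounded, has degree at most $d+1$ and satisfies $1\le v(\gamma(\alpha))<\infty$. Given such a $\gamma$ and $w\in K^n$, we define the derivation $D_w$ by

$$D_w\alpha=-\gamma(\alpha)A^{-1}w,\qquad D_w\xi=-h^{-1}D_w\alpha,\qquad\sum_\beta(D_wc_\beta)(y-\alpha)^\beta=\gamma(y)w+J_F(y)D_w\alpha.$$

The last equality is an identity of polynomials in $y$. It determines the $D_wc_\beta$ because its right-hand side vanishes at $\alpha$ and has degree at most $d+1$. The derivation $D_w$ is $K$-linear in $w$ and satisfies (8) when $w$ is bounded. By the chain rule,

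$$D_wx=0,\qquad D_w\big(F(y)\big)=\gamma(y)w+J_F(y)D_wy\quad(y\in K^n). \tag{10}$$

Thus $D_w$ perturbs $F$ in the direction $\gamma w$ and leaves the initial point fixed. If $\gamma$ vanishes at $y_1,\dots,y_j$, induction along the program shows that $D_w$ annihilates everything computed before evaluation $j+1$. When $j=M$, it annihilates $x^+$.

The following lemma expresses that an approximate inversion of $A$ by means of $T$ matrix–vector products requires many other numbers that depend on $A$.

**Lemma 4.** *Let $Q_1,\dots,Q_T\in K^{n\times n}$, let $\Theta\subset K$ be finite, and let $W\subseteq K^n$ be a subspace of dimension at least $r\ge4T$. Suppose that:*

*(i) for every bounded $w\in W$, the vector $A^{-1}w$ is close to $\operatorname{span}\{Q_1w,\dots,Q_Tw\}$;*

*(ii) for all $E$, $w$ and $1\le i\le T$, if $\partial_E$ annihilates $\Theta$ and $w$, and $EQ_1w=\dots=EQ_{i-1}w=0$, then $\partial_E(Q_iw)=0$.*

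*Then $|\Theta|\ge r^2/(16T)$.*

**Proof.** Put $k=\lfloor r/(4T)\rfloor\ge r/(8T)$. For $l=1,\dots,k$, we construct a bounded vector $w_l\in W$, an index $i_l\in\{1,\dots,T\}$ and a bounded linear form $\psi_l$. We write

$$X_0=\{0\},\qquad X_l=\operatorname{span}\{Q_iw_j:\ j\le l,\ i<i_j\}.$$

At step $l$, consider

$$W_l=\{w\in W:\ \psi_jQ_iw=0\text{ for all }j<l\text{ and }1\le i\le T\}.$$

We have $\dim W_l\ge r-kT>kT\ge\dim X_{l-1}$. By (c), applied with $X'=AX_{l-1}$, a reduced basis of $W_l$ contains a vector $w_l$ such that $A^{-1}w_l$ is not close to $X_{l-1}$. At least $r-kT$ coordinates of $w_l$ are equal to $0$ or $1$.

By (i), there is a least index $i_l\ge1$ such that $A^{-1}w_l$ is close to

$$X_{l-1}+\operatorname{span}\{Q_1w_l,\dots,Q_{i_l}w_l\}.$$

By minimality, $A^{-1}w_l$ is not close to $X_l$. Property (a), with $q=0$, gives a bounded form $\psi_l$ that vanishes on $X_l$ and satisfies $v(\psi_lA^{-1}w_l)=0$. We normalize it so that $\psi_lA^{-1}w_l=1$. This completes step $l$.

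For $j>l$, the form $\psi_l$ annihilates all the vectors $Q_iw_j$. Therefore $\psi_l$ vanishes on $X_k$, and (i) gives $v(\psi_lA^{-1}w_j)\ge1$ for $j>l$. The bounded matrix $\Gamma=(\psi_lA^{-1}w_j)_{l,j}$ thus has determinant in $1+h\mathcal O$, and its inverse is bounded.

Let

$$Y=\operatorname{span}\{Q_iw_l:\ l\le k,\ i\le i_l\},$$

and let $C$ be the range of $\pi_Y$. Then $\dim C\ge n-kT$, and every $A^{-1}w_l$ is close to $Y$. For a matrix $Z$ with columns $z_1,\dots,z_k\in C$, put

$$E=A\sum_{l=1}^kz_l\psi_l.$$

Requiring that $\partial_E$ annihilate $\Theta$ and $w_1,\dots,w_k$ imposes at most $|\Theta|+k(n-r+kT)$ homogeneous $K$-linear equations on $Z$.

Suppose that $|\Theta|<r^2/(16T)$. Since

$$\frac{r^2}{16T}\le\frac{kr}2\le k(r-2kT),$$

there are fewer than $k(n-kT)$ equations. So they have a nonzero solution, which we scale to have $v(Z)=0$. The corresponding matrix $E$ is bounded and vanishes on $X_k$. By (ii), $\partial_E$ annihilates the vectors that span $Y$, and so $\partial_EY\subseteq Y$.

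Now apply $\partial_E$ to the relation $A^{-1}w_j\in Y+h\mathcal O^n$. By (8), the vector

$$-\partial_E(A^{-1}w_j)=A^{-1}EA^{-1}w_j=\sum_lz_l\Gamma_{lj}$$

is close to $Y$. It lies in $C$, so by (b) it belongs to $h\mathcal O^n$. This holds for every $j$, so $v(Z\Gamma)\ge1$. As $\Gamma^{-1}$ is bounded, $v(Z)\ge1$, which is a contradiction. $\square$

We deduce that a short piece of the program cannot bring the affine span of the recent evaluation points very near to the zero.

**Lemma 5.** *Let $0\le i\le j<j+T\le M$ and $r\ge1$, with $j+T-i\le n-r$. Let $S$ be the number of products and quotients counted between evaluations $j+1$ and $j+T$, and suppose that*

$$16T\big(2S+(n+1)T\big)<r^2. \tag{11}$$

*If an admissible polynomial $\gamma$ vanishes at $y_1,\dots,y_j$, then there is a bounded affine function $\ell$ that vanishes at $y_{i+1},\dots,y_{j+T}$ and satisfies $v(\ell(\alpha))\le v(\gamma(\alpha))$.*

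**Proof.** Suppose that no such $\ell$ exists. Apply (a) in $K^{n+1}$ to the vector $(1,\alpha)$ and the span of the vectors $(1,y_l)$, $i<l\le j+T$. We obtain

$$\alpha=\sum_{l=i+1}^{j+T}\lambda_ly_l+\rho,\qquad\lambda_l\in K,\quad v(\rho)>v(\gamma(\alpha)). \tag{12}$$

Using the derivations associated with $\gamma$, define

$$Q_uw=D_wy_{j+u}\quad(1\le u\le T),\qquad W=\{w\in K^n:\ D_w\lambda_l=0\text{ for all }l\}.$$

Then $\dim W\ge r$, and $r\ge4T$ by (11). For bounded $w\in W$, we apply $D_w$ to (12). Since $D_wy_l=0$ for $l\le j$,

$$-\gamma(\alpha)A^{-1}w=\sum_{u=1}^T\lambda_{j+u}Q_uw+D_w\rho.$$

By (8), $v(D_w\rho)>v(\gamma(\alpha))$. Division by $\gamma(\alpha)$ gives condition (i) of Lemma 4.

Let $\Theta$ consist of the operands of the $S$ products and quotients, the coordinates of $y_{j+1},\dots,y_{j+T}$, and the values of $\gamma$ at these points. Then $|\Theta|\le2S+(n+1)T$.

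To verify (ii), assume that $\partial_E$ annihilates $\Theta$ and $w$, and that $EQ_1w=\dots=EQ_{u-1}w=0$. We show by induction along the program that $\partial_E(D_wz)=0$ for every $z$ computed before evaluation $j+u$.

- For constants, and for results obtained before evaluation $j+1$, we have $D_wz=0$.
- Linear combinations with coefficients in $\mathbb R(h)$ preserve the property.
- For a product or quotient of $z_1,z_2\in\Theta$, the element $D_wz$ is $z_2D_wz_1+z_1D_wz_2$ or $(z_2D_wz_1-z_1D_wz_2)/z_2^2$. The derivation $\partial_E$ annihilates every factor.
- For an evaluation at $y=y_{j+l}$ with $1\le l<u$, formulas (9) and (10) give
$$\partial_ED_w\big(F(y)\big)=\partial_E\big(\gamma(y)w+J_F(y)Q_lw\big)=EQ_lw=0.$$

In particular, $\partial_E(Q_uw)=0$. Lemma 4 now gives $|\Theta|\ge r^2/(16T)$, which contradicts (11). $\square$

These lemmas lead to the relation between order, evaluations and operations.

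**Theorem 3.** *There are numbers $\varepsilon_n=O(\ln\ln n/\ln n)$ such that, for all sufficiently large $n$, every method in the sense of Section 1 satisfies*

$$\ln p\le(1+\varepsilon_n)\frac{d\,\ln(\nu n)}{2n^2}+\frac{op}{\nu n^2}\qquad\text{for every }\nu\ge1, \tag{13}$$

*and*

$$\ln p\le(1+\varepsilon_n)\frac{d\,\ln n}{n^2}. \tag{14}$$

**Proof.** Put $r=\lceil n/\ln n\rceil$ and $m=n-r$. For large $n$ we have $16(n+1)<r^2$, so (11) holds for $T=1$, $S=0$. Divide the evaluations into *stages* of $m$ consecutive ones, the last stage possibly shorter. After each stage we will construct an admissible polynomial $g$ that vanishes at all the evaluation points used so far. Each stage increases the degree by at most one, and $M\le d$, so the restriction on degrees is always met.

In the first stage, start from the constant polynomial $\gamma=h$ and apply Lemma 5 to one evaluation at a time, with $i=0$. Each application gives an affine function $\ell$ with $v(\ell(\alpha))\in\{0,1\}$. The next $\gamma$ is whichever of $\ell$ and $h\ell$ has order one at $\alpha$. The stage ends with a polynomial $g$ such that $v(g(\alpha))=1$.

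There are at most $M/m$ later stages. Consider one of them, and let $o$ be the number of products and quotients between its first and last evaluations. Put

$$T_0=\left\lceil\frac r{16\sqrt{\nu n}}\right\rceil,\qquad S_0=\frac{r\sqrt{\nu n}}{16}.$$

If an evaluation is preceded within the stage by $j$ evaluations and $j'$ products and quotients, give it the label $(\lfloor j/T_0\rfloor,\lfloor j'/S_0\rfloor)$. The evaluations with the same label are consecutive, and we call them a *round*. The number $R$ of rounds is at most $1+m/T_0+o/S_0$. Therefore

$$R+1\le18\sqrt{\nu n}\,\ln n\left(1+\frac o{\nu n^2}\right). \tag{15}$$

Each round satisfies (11). This has been checked for a round with one evaluation. For a longer round, $T_0\ge2$, so $T_0\le r/(8\sqrt{\nu n})$ and

$$32T_0S_0+16(n+1)T_0^2\le\frac{r^2}4+\frac{r^2}2<r^2.$$

Let $g$ be the polynomial available at the start of the stage, with $q=v(g(\alpha))$, and put $\ell_0=1$. For $u=1,\dots,R$, apply Lemma 5 to round $u$, with $\gamma=g\ell_{u-1}$ and with $i$ equal to the number of evaluations before the stage. We obtain a bounded affine function $\ell_u$ that vanishes at the points of the first $u$ rounds and satisfies

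$$v(\ell_u(\alpha))\le q+v(\ell_{u-1}(\alpha))\le uq.$$

We end the stage with the polynomial $g\ell_R$, whose order at $\alpha$ is at most $(R+1)q$.

The final polynomial $g$ vanishes at $y_1,\dots,y_M$. Take $\gamma=g$ and $w=e_1$. Then $D_wx^+=0$, and (8) gives

$$p\le v(x^+-\alpha)\le v\big(D_w(x^+-\alpha)\big)=v\big(g(\alpha)A^{-1}e_1\big)=v(g(\alpha)).$$

So $p$ is at most the product of the numbers $R+1$ over the later stages. By (15) and $\ln(1+z)\le z$,

$$\ln p\le\frac Mm\ln\big(18\sqrt{\nu n}\,\ln n\big)+\frac{op}{\nu n^2}.$$

Since $M/m\le(1+O(1/\ln n))\,d/n^2$, this proves (13). Using $R+1\le m+1\le n$ in place of (15) proves (14). $\square$

Let us note that memory and starting procedures do not avoid these bounds. Suppose that an iteration with memory is started from one point by a finite program, and that its first $L$ steps reach order at least $cp^L$, with $c>0$ fixed. The starting procedure and these $L$ steps form a method in our sense. Dividing its inequalities by $L$ and letting $L\to\infty$, we recover (13) and (14) for the costs per step.

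## 4. Efficiency results

Theorems 2 and 3 determine the optimal index.

**Theorem 4.** *For the class of methods defined in Section 1, as $n\to\infty$ and uniformly in $\mu\ge1$,*

$$\ln CE^*_\mu(n)=\left(1+O\!\left(\frac{\ln\ln n}{\ln n}\right)\right)\frac{\ln\big(n\min\{\mu,n\}\big)}{2\mu n^2}.$$

**Proof.** If $\mu\le n$, take $\nu=\mu$ in (13). For large $n$ we have $\ln(\mu n)\ge2$, and we may assume $\varepsilon_n\ge0$. Hence

$$\ln p\le(1+\varepsilon_n)\frac{\ln(\mu n)}{2\mu n^2}\,(\mu d+op).$$

If $\mu>n$, the required upper bound follows from (14).

For the lower bound, put $\nu=\min\{\mu,n\}$ and $\lambda=\lceil\ln n\rceil$. In (4)–(5), take

$$k=\left\lfloor\frac{\sqrt{\nu n}}{\lambda^4}\right\rfloor,\qquad s=\lambda k,\qquad t=\lambda^2k. \tag{16}$$

For large $n$, we have $k\ge1$ and $t\le n/\lambda^2$, so $N\le n(1+\lambda^{-2})$. By Theorem 2, one iteration has order and costs satisfying

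$$p_1=k+1>\frac{\sqrt{\nu n}}{\lambda^4},\qquad d_1\le nN\left(1+\frac1\lambda\right)^2=n^2\big(1+O(\lambda^{-1})\big),\qquad op_1=O\!\left(\frac{\nu n^2}{\lambda^2}\right). \tag{17}$$

Consider the method that evaluates $J_F(x)$, computes a frame by Lemma 1 and performs $L$ iterations. It stops if an iteration meets a zero divisor or would exceed the cost (17); neither happens near a simple zero. This method has order $p_1^L$ at every simple zero. It uses at most $n^2+Ld_1$ scalar evaluations and $n^{O(1)}+L\,op_1$ products and quotients. Letting $L\to\infty$,

$$\ln CE^*_\mu(n)\ge\frac{\ln p_1}{\mu d_1+op_1}\ge\frac{\frac12\ln(\nu n)-4\ln\lambda}{\mu n^2\big(1+O(\lambda^{-1})\big)},$$

which completes the proof. $\square$

Table 1 compares several methods for $\mu=1$. Its entries come from operation counts. The first three rows use Gaussian elimination, and the last two omit the cost of the frame, which is paid only once.

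**Table 1.** Leading terms of the costs and of $\ln CE$ as $n\to\infty$.

| Method | $p$ | $d$ | $op$ | $\ln CE$ |
|---|---|---|---|---|
| Newton | $2$ | $n^2$ | $n^3/3$ | $3\ln2/n^3$ |
| Quadrature variant M1 of [2], general systems | $3$ | $2n^2$ | $2n^3/3$ | $3\ln3/(2n^3)$ |
| Shamanskii, about $n/\ln n$ steps | $n/\ln n$ | $n^2$ | $n^3/3$ | $3\ln n/n^3$ |
| (4)–(5) with $k=s=t=1$ | $2$ | $4n^2$ | $O(n\ln^2n)$ | $\ln2/(4n^2)$ |
| (4)–(5) with (16) | $\sqrt n/\ln^4n$ | $n^2$ | $O(n^2/\ln^2n)$ | $\ln n/(2n^2)$ |

By Theorem 4, no method of the class improves the leading term in the last row. For large $n$, that value of $CE$ even exceeds the classical index $2^{1/(n^2+n)}$ of Newton's method, in which linear algebra is free. By (14) and the third row, the best classical index in the class is $n^{(1+o(1))/n^2}$. So charging for products and quotients asymptotically halves the optimal exponent.

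The same estimates show how much order additional arithmetic can provide. Fix $0\le\theta\le1$, allow a preliminary computation made once, and allow $(1+o(1))n^2$ scalar evaluations and $n^{2+\theta}$ products and quotients per iteration. With $\nu=n^\theta$, formulas (13) and (17) show that the largest order is

$$n^{(1+\theta)/2+o(1)}.$$

Finally, the construction does not rely on a large number of uncharged additions. With the parameters (16), it makes $O(n^2\ln n)$ of them outside the linear solver. If each integer multiple is formed by one product, it makes $O(n^2)$ operations of all kinds outside that solver. Hence, when every arithmetic operation is charged, (1) remains valid up to an absolute constant factor for all $\mu\ge1$, and it remains valid as stated if $\mu\to\infty$.

## 5. Conclusions

For large systems, the best computational efficiency index is $n^{(1/2+o(1))/n^2}$ among methods that use rational operations, comparisons and whole evaluations of $F$ and $J_F$. It is approached by an iteration that lets the evaluations of $F$ do most of the linear algebra and reuses one block Hankel matrix for about $\sqrt n$ corrections. The bound on the order holds for every method of the class, whatever linear solver it uses.

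These results are local and asymptotic, and they assume exact arithmetic. The choice (16) requires very large $n$, and the matrices $\mathcal K$, $\mathcal L$ and $H$ may be badly conditioned. No claim is made about the radius of convergence or the behavior in fixed precision. Methods that evaluate different components of $F$ at different points and pay only for those components, such as some of the methods in [8], are not covered by Theorem 3.
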